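\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\IF}{\mathrm{IF}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\osc}{osc}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}

\title{\textsc{Exact efficiency bounds for privacy-preserving parametric inference}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bounded-influence M-estimators are a standard starting point for differentially private inference. For general parametric models, the optimality of the resulting procedures has been understood only up to constant or logarithmic factors, unless privacy is asymptotically free. We obtain exact constants under Gaussian differential privacy. We first release a bounded-influence M-estimator with a guarantee that holds for every data set, and show that in the high-privacy limit its noise cannot be reduced. This removes a factor $\sqrt{\log n}$ and a global eigenvalue condition from the main theorem of Avella-Medina (2021). We then find the exact local asymptotic minimax risk over all private estimators, in every regular identifiable model of fixed dimension, whether sampling error or privacy noise dominates. It is the value of a Hampel-type problem over bounded influence functions, and one estimator attains it at all parameter values. We also obtain the asymptotic power envelope of private one-sided tests and the exact minimax constant for a Gaussian mean of growing dimension.
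\end{abstract}

\section{Introduction}

In the central model of differential privacy, a curator holds $n$ records and publishes a randomized summary whose distribution depends little on any one of them. Robust statistics also limits the effect of single records, and since Dwork and Lei (2009) it has been a main source of private estimators.

Avella-Medina (2021) turned this connection into a general method for parametric models. For an M-functional $T$ with gross-error sensitivity $\gamma$, his main theorem states that
\begin{equation}\label{AM}
T(F_n)+\gamma(T,F_n)\frac{5\sqrt{2\log(n)\log(2/\delta)}}{\varepsilon n}\,Z,\qquad Z\sim N_p(0,I),
\end{equation}
is $(\varepsilon,\delta)$-differentially private. It assumes that the Jacobian of the estimating equation has eigenvalues bounded away from zero on all possible data sets, and that $n$ exceeds a threshold involving that bound.

We answer two questions raised by this construction. How much noise does a given M-estimator need? And what is the best accuracy over all private procedures, whether or not they perturb an M-estimator?

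\subsection{Our contribution}

We work with $\mu$-Gaussian differential privacy ($\mu$-GDP), which implies $(\varepsilon,\delta)$-differential privacy for suitable $(\varepsilon,\delta)$. Say that a positive semidefinite matrix $\Sigma$ \emph{covers} a function $\psi$ if
\[
\{\psi(x)-\psi(x')\}\{\psi(x)-\psi(x')\}^T\preceq\Sigma\qquad\text{for all }x,x'.
\]
\begin{enumerate}
\item[(a)] We give a mechanism that is $\mu$-GDP for all sample sizes and all data sets, and whose output is $T(F_n)+(n\mu)^{-1}\{\Sigma^{1/2}Z+o_P(1)\}$. Here $\Sigma$ can be taken to be the matrix of least trace covering the influence function (Theorem \ref{thm:M}). No convexity is needed. For $n^{-1/2}\ll\mu\ll1$ and under a support condition, no $\mu$-GDP mechanism has a smaller limiting mean squared distance to $T(F_n)$ (Theorem \ref{thm:noise}).
\item[(b)] In a regular model with score $s$, and for any bounded $\mu\gg1/n$, the local minimax mean squared error over all $\mu$-GDP estimators is asymptotically equal to
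\begin{equation}\label{value}
\inf\Big\{\frac{\EE\|\psi\|^2}{n}+\frac{\tr\Sigma}{n^2\mu^2}:\ \EE\psi=0,\ \EE\psi s^T=I,\ \Sigma\text{ covers }\psi\Big\}.
\end{equation}
This is our main result (Theorems \ref{thm:lower} and \ref{thm:upper}). We solve \eqref{value} for all one-parameter models and for spherically symmetric scores. The solutions include the Huber and Hampel--Krasker estimators, with tuning constants determined by $n\mu^2$.
\item[(c)] For a Gaussian mean in $[-1,1]^p$, with $p\to\infty$ and $\sqrt p/n\ll\mu\ll1$, the minimax risk is $\{1+o(1)\}\{p/n+4p^2/(n\mu)^2\}$ (Theorem \ref{thm:hd}).
\item[(d)] We find the asymptotic power envelope of $\mu$-GDP one-sided tests, with nuisance parameters allowed (Theorem \ref{thm:test}).
\end{enumerate}

\subsection{Related work}

Chaudhuri and Hsu (2012) showed that gross-error sensitivity governs private convergence rates, and \eqref{AM} builds on their work. Several later papers improve on \eqref{AM}. Avella-Medina, Bradshaw and Loh (2023) use noisy gradient and Newton iterations for convex losses. These are private on every data set and near-optimal in rate, and our first mechanism is an iteration of this kind. Asi, Duchi and Talwar (2025) match the local sensitivity up to a constant factor for a class of smooth convex losses. Chen, Cho and Awan (2026) show that the GDP exponential mechanism has limiting noise covariance $(L^2/b)M^{-1}$ on the scale $1/(n\mu)$. Here $M$ is the population Hessian, $L$ bounds differences of gradients, and the loss must be $b$-strongly convex on every data set; for merely convex losses their rate is slower. Theorem \ref{thm:M} gives $L^2M^{-2}\preceq(L^2/b)M^{-1}$ even before the covering matrix is optimized.

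As for optimality, Smith (2011) showed that the nonprivate efficiency bound is attainable when the privacy constraint is weak enough. McMillan, Smith and Ullman (2022) found local minimax rates for one-parameter exponential families in all privacy regimes, up to constants, and left the multiparameter problem open. Our efficient estimator follows their plan of a pilot estimate, a noisy bounded statistic and an inversion of its mean. Tracing arguments (Cai, Wang and Zhang, 2021) and private van Trees inequalities (Cai and Li, 2026) give minimax rates in higher dimensions. An exact efficiency theory exists for local privacy (Steinberger, 2024). We know of none for the central model that covers the regimes where privacy has a first-order cost.

For testing, Canonne et al.\ (2019) found the sample complexity of simple hypotheses up to constants. Chen, Pasupathy and Awan (2026) match the nonprivate asymptotic efficiency for a fixed budget. Exactly optimal tests are known for binary data (Awan and Slavkovi\'c, 2018; Awan and Vadhan, 2023).

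Our lower bounds owe most to Nikolov and Tang (2023). They use the Hammersley--Chapman--Robbins inequality to show that the covariance of an unbiased private mean estimator must, up to a constant, cover the data domain. Related Cram\'er--Rao arguments are used for additive noise by Dong, Su and Zhang (2021), and to separate a sampling term from a privacy term by Cummings et al.\ (2022). Our new step is to apply the covering argument, with a sharp constant, to the H\'ajek projection of an arbitrary mechanism. The sampling term and the privacy term then involve the same function $\psi$ and add without loss.

\subsection{Organization of the paper}

Section 2 collects the privacy notions. Section 3 treats estimation, Section 4 treats testing, and Section 5 states what remains open. Proofs are in the appendices.

\textit{Notation:} $\|\cdot\|$ is the Euclidean or operator norm, $\|v\|_W^2=v^TWv$, and $\preceq$ is the positive semidefinite order. We write $F_ng=n^{-1}\sum_ig(x_i)$ and $\osc(g)=\sup g-\inf g$. The standard normal distribution function and density are $\Phi$ and $\phi$. The letter $Z$, with or without indices, denotes independent standard normal variables or vectors. Huber's function on $\RR^p$ is $\psi_c(z)=z\min\{1,c/\|z\|\}$.

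\section{Preliminaries}

\subsection{Differential privacy}

A data set is an element $\cD=(x_1,\dots,x_n)$ of $\mathfrak X^n$, where $\mathfrak X$ is a Borel subset of a Euclidean space and $n\ge2$. Two data sets are neighbors if they differ in at most one row. A mechanism $A$ is a Markov kernel on $\mathfrak X^n$.

\begin{definition}
$A$ is \emph{$\mu$-GDP} if, for all neighbors $\cD,\cD'$ and all events $\mathcal O$,
\[
\Phi^{-1}\{\PP(A(\cD)\in\mathcal O)\}\le\Phi^{-1}\{\PP(A(\cD')\in\mathcal O)\}+\mu .
\]
It is \emph{$(\varepsilon,\delta)$-differentially private} if $\PP(A(\cD)\in\mathcal O)\le e^\varepsilon\PP(A(\cD')\in\mathcal O)+\delta$. It is \emph{$\varrho$-zCDP} if the R\'enyi divergence of each order $\alpha>1$ between the two output laws is at most $\varrho\alpha$.
\end{definition}

We use three facts from Dong, Roth and Su (2022). Post-processing preserves $\mu$-GDP. The adaptive composition of $m_j$-GDP mechanisms is $(\sum_jm_j^2)^{1/2}$-GDP. Under $\mu$-GDP, the output laws at two neighbors are the images of $N(0,1)$ and $N(\mu,1)$ under one Markov kernel. The last fact shows that $\mu$-GDP implies $\mu^2/2$-zCDP. By Bun and Steinke (2016, Proposition 1.3), it therefore implies $(\varepsilon,\delta)$-differential privacy with
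\begin{equation}\label{convert}
\varepsilon=\mu^2/2+\mu\sqrt{2\log(1/\delta)} .
\end{equation}

We call a sequence $(A_n)$ \emph{$\mu_n$-private} if its terms are $\mu_n$-GDP, or are $\mu_n^2/2$-zCDP, or are $(\mu_n,\delta_n)$-differentially private with $\delta_n=o(\mu_n)$.

\subsection{Covering matrices and stability}

If $\Sigma$ covers $\psi$, every difference $\psi(x)-\psi(x')$ equals $\Sigma^{1/2}y$ for some $\|y\|\le1$. Hence the Gaussian mechanism
\begin{equation}\label{gauss}
F_n\psi+(n\mu)^{-1}\Sigma^{1/2}Z
\end{equation}
is $\mu$-GDP. If in addition $\psi$ has mean zero under some law, then $\osc(u^T\psi)^2\le u^T\Sigma u$ gives
\begin{equation}\label{coverfacts}
\sup_x\|\psi(x)\|^2\le\tr\Sigma\qquad\text{and}\qquad4\,\EE\psi\psi^T\preceq\Sigma .
\end{equation}
Every bounded $\psi$ has a unique covering matrix $\Sigma^*(\psi)$ of least trace, and $\Sigma^*$ is continuous under uniform convergence (Lemma \ref{lem:cover}).

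Our lower bounds for estimation use privacy only through the following property.

\begin{definition}
$A$ is \emph{$(\kappa,\eta)$-stable} if, whenever $\cD,\cD',\cD''$ agree outside one row and $g$ is a measurable real function with $|g|\le b$,
\[
\{\EE g(A(\cD))-\EE g(A(\cD'))\}^2\le\kappa\{\Var g(A(\cD''))+\eta b^2\}.
\]
\end{definition}

\begin{lemma}\label{lem:stable}
(a) A $\mu$-GDP mechanism is $(\kappa(\mu),0)$-stable, where, with $z=e^{\mu^2}$,
\[
\kappa(\mu)=(z-1)\Big[1+\sqrt{(z^4+2z^3+3z^2-3)(z^3-2z+1)}\Big].
\]
In particular $\kappa(\mu)=\mu^2\{1+O(\mu)\}$ as $\mu\to0$.

(b) If $(A_n)$ is $\mu_n$-private and $\mu_n\to0$, then $A_n$ is $(\kappa_n,\eta_n)$-stable with $\kappa_n/\mu_n^2\to1$ and $\eta_n\to0$.
\end{lemma}

\section{Differentially private estimation}

\subsection{Assumptions}

The observations are independent with a common law, and $\Theta\subset\RR^p$ is open and possibly unbounded. Except in Theorem \ref{thm:hd}, $p$ is fixed, $\mu_n$ is bounded and $n\mu_n\to\infty$. Put
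\[
r_n^2=\frac1n+\frac1{n^2\mu_n^2},\qquad w_n=\frac1{1+n\mu_n^2},
\]
so that $1/n=(1-w_n)r_n^2$ and $1/(n\mu_n)^2=w_nr_n^2$.

The first three conditions concern an estimating function $\Psi:\mathfrak X\times\Theta\to\RR^p$ and the law $F$ of the data, which need not belong to any model. We set $\Psi(x,\theta)=0$ for $\theta\notin\Theta$.

\begin{condition}\label{c:bounded}
$\Psi$ is measurable and $\|\Psi\|\le K$ for a known $K$.
\end{condition}
\begin{condition}\label{c:sep}
The function $\Lambda(\theta)=\EE_F\Psi(X,\theta)$ vanishes at some $\theta_0\in\Theta$, and $\inf\{\|\Lambda(\theta)\|:\theta\in\Theta,\ \|\theta-\theta_0\|\ge t\}>0$ for every $t>0$.
\end{condition}
\begin{condition}\label{c:smooth}
There are a square integrable matrix function $\dot\Psi(x)$, with $M=-\EE_F\dot\Psi$ nonsingular, and functions $\omega_t(x)$, with $\EE_F\omega_t=O(t)$ as $t\to0$, such that
\[
\|\Psi(x,\theta)-\Psi(x,\theta')-\dot\Psi(x)(\theta-\theta')\|\le\omega_t(x)\|\theta-\theta'\|
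\]
for all small $t$ and all $\theta,\theta'$ within distance $t$ of $\theta_0$.
\end{condition}

The M-estimator $T(F_n)$ is a consistent root of $F_n\Psi(\cdot,\theta)=0$. The proof of Theorem \ref{thm:M} shows that it exists and is unique with probability tending to one. Its influence function is $\IF(x)=M^{-1}\Psi(x,\theta_0)$, and $\gamma(T,F)=\sup_x\|\IF(x)\|$.

These conditions do not restrict the possible data sets. For instance, they hold for the Huber--Mallows regression estimator with known scale and positive weights, under normal errors and covariates with a finite nonsingular second moment matrix. A uniform eigenvalue bound fails in that example, because some data sets have collinear designs.

The efficiency theory needs only the usual regularity of a model $\{F_\theta:\theta\in\Theta\}$ with densities $f_\theta$ relative to a $\sigma$-finite measure $\nu$.

\begin{condition}\label{c:model}
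The map $\theta\mapsto\sqrt{f_\theta}\in L^2(\nu)$ is continuously Fr\'echet differentiable, with derivative $\frac12s_\theta\sqrt{f_\theta}$, and $I(\theta)=\EE_\theta s_\theta s_\theta^T$ is nonsingular. For all $\theta$ and $t>0$, $\inf\{d_{TV}(F_{\theta'},F_\theta):\|\theta'-\theta\|\ge t\}>0$.
\end{condition}

Both of our constructions use the sequences
\[
a_n=1/\log(e^3+1/r_n),\qquad\rho_n=r_n^{1/(16p)},
\]
and the grid $\mathcal G_n=\Theta\cap\rho_n\mathbb Z^p\cap[-1/\rho_n,1/\rho_n]^p$, to which we add one fixed point of $\Theta$. Its size is $N_n=O(r_n^{-1/8})$. We often drop the index $n$.

\subsection{A general construction}

Let $S(B,\theta)$ be a measurable rule that assigns to each $p\times p$ matrix $B$ and each $\theta$ a matrix covering $B\Psi(\cdot,\theta)$. Let $e_0=0$ and let $e_1,\dots,e_p$ be the standard basis.
\begin{enumerate}
\item For $t\in\mathcal G$ and $l=0,\dots,p$ compute
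\[
Y_{t,l}=F_n\Psi(\cdot,t+\rho e_l)+\frac{2K\sqrt{(p+1)N}}{n\mu\sqrt a}Z_{t,l}.
\]
Let $\theta^{(0)}$ minimize $\|Y_{t,0}\|$ over $t\in\mathcal G$. Let $B$ be the inverse of the matrix with columns $(Y_{\theta^{(0)},0}-Y_{\theta^{(0)},l})/\rho$, $l=1,\dots,p$, or $B=0$ if that matrix is singular.
\item Put $J=\lceil1/a\rceil$, $m_j=\mu\sqrt{a/J}$ for $j\le J$, and $m_{J+1}=\mu\sqrt{1-2a}$. For $j=1,\dots,J+1$ let
\[
\theta^{(j)}=\theta^{(j-1)}+BF_n\Psi(\cdot,\theta^{(j-1)})+\frac{S(B,\theta^{(j-1)})^{1/2}Z_j}{nm_j}.
\]
Release $A_T=\theta^{(J+1)}$.
\end{enumerate}
Almost the whole budget goes to the last step. The earlier steps are noisier, but the last step contracts their error by a factor that tends to zero.

\begin{theorem}\label{thm:M}
Under Condition \ref{c:bounded}, $A_T$ is $\mu_n$-GDP on $\mathfrak X^n$ for every $n$. If Conditions \ref{c:sep} and \ref{c:smooth} also hold and $S$ is continuous at $(M^{-1},\theta_0)$, then
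\[
A_T=T(F_n)+\frac1{n\mu_n}\big\{S(M^{-1},\theta_0)^{1/2}Z+o_P(1)\big\},
\]
where $Z\sim N_p(0,I)$ is independent of the data.
\end{theorem}

Suppose that $\Psi(x,\cdot)$ is continuous on $\Theta$, uniformly in $x$. The rule $S(B,\theta)=\Sigma^*(B\Psi(\cdot,\theta))$ is then continuous and yields the noise covariance $\Sigma^*(\IF)$. The cruder rule $S(B,\theta)=4\sup_x\|B\Psi(x,\theta)\|^2I$, with $\mu_n$ solving \eqref{convert}, gives a direct comparison with \eqref{AM}.

\begin{corollary}
Assume Conditions \ref{c:bounded}--\ref{c:smooth} and this continuity. Fix $\varepsilon>0$ and let $\delta_n\to0$ with $\log(1/\delta_n)=o(n^2)$. There is an estimator that is $(\varepsilon,\delta_n)$-differentially private on $\mathfrak X^n$ for every $n$ and equals
\[
T(F_n)+\frac{2\sqrt{2\log(1/\delta_n)}}{\varepsilon n}\{\gamma(T,F)Z+o_P(1)\}.
\]
\end{corollary}

Thus the multiplier $5\sqrt{\log n}$ in \eqref{AM} becomes $2$. The next result is a converse to Theorem \ref{thm:M}. It holds at the single law $F$ and assumes no unbiasedness.

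\begin{theorem}\label{thm:noise}
Assume Conditions \ref{c:bounded}--\ref{c:smooth}, $\mu_n\to0$ and $n\mu_n^2\to\infty$. Let $(A_n)$ be $\mu_n$-private. Suppose that along a subsequence $n\mu_n\{A_n-T(F_n)\}\to_d\xi$, where $\EE\|\xi\|^2<\infty$. Then
\[
\Cov(\xi)\succeq(v-v')(v-v')^T
\]
for all $v,v'$ in the support of the law of $\IF(X)$. If this support contains the range of $\IF$, as it does when $\IF$ is continuous and $F$ has full support, then $\EE\|\xi\|^2\ge\tr\Sigma^*(\IF)$.
\end{theorem}

\subsection{Efficiency}

We now let arbitrary estimators compete. The following finite-sample inequality attaches to every private mechanism a function $\psi$ and a covering matrix. When $\kappa\approx\mu^2$, it says that the mechanism is at least as variable as the Gaussian mechanism \eqref{gauss} built from that pair.

\begin{proposition}\label{prop:info}
Let $\cD=(X_1,\dots,X_n)$ be a sample from any law $P$. Let $g=g(A(\cD))$ be a vector function of the output of a mechanism, with $\|g\|\le b$. Put
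\[
V=\EE\Cov(g\mid\cD),\qquad\psi(x)=\sum_{i=1}^n\{\EE(g\mid X_i=x)-\EE g\},
\]
where conditioning on $X_i=x$ means putting $x$ in row $i$. Then:
\begin{enumerate}
\item[(a)] $\EE\psi=0$, and $\EE\{g\sum_iv(X_i)^T\}=\EE\psi v^T$ for every centered $v\in L^2(P)$;
\item[(b)] $\Cov(g)\succeq n^{-1}\EE\psi\psi^T+V$;
\item[(c)] if $A$ is $(\kappa,\eta)$-stable, then $n^2\kappa(V+\eta b^2I)$ covers $\psi$.
\end{enumerate}
\end{proposition}

Let $\mathcal A_\theta$ be the set of pairs $(\psi,\Sigma)$ such that $\psi:\mathfrak X\to\RR^p$ is measurable, $\Sigma$ covers $\psi$, $\EE_\theta\psi=0$ and $\EE_\theta\psi s_\theta^T=I$. Truncating, centering and standardizing $s_\theta$ shows that it is nonempty. For $W\succ0$ and $w\in[0,1]$ define
\begin{equation}\label{H}
H_W(\theta,w)=\inf_{(\psi,\Sigma)\in\mathcal A_\theta}\tr\big[W\{(1-w)\EE_\theta\psi\psi^T+w\Sigma\}\big].
\end{equation}
As a function of $w$ this is concave and upper semicontinuous on $[0,1]$, hence continuous. The quantity \eqref{value} is $r_n^2H_I(\theta,w_n)$.

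We assume from now on that $w_n\to w\in[0,1]$, which always holds along subsequences. The local risk of an estimator $A_n$ at $\theta$ is
\[
R_n(c)=\sup_{\|h\|\le c}\EE_{\theta+r_nh}\min\big\{c,\ r_n^{-2}\|A_n-\theta-r_nh\|_W^2\big\}.
\]

\begin{theorem}\label{thm:lower}
Assume Condition \ref{c:model}. For every $\theta\in\Theta$ and every $\mu_n$-private sequence of estimators,
\[
\lim_{c\to\infty}\liminf_{n\to\infty}R_n(c)\ge H_W(\theta,w).
\]
\end{theorem}

To attain the bound, split the rows into the first $n_1=\lceil a_nn\rceil$ and the last $n_2=n-n_1$. Put $w_n'=\max(w_n,a_n)$. For each $t\in\mathcal G$, fix in advance a pair in $\mathcal A_t$ that comes within $a_n$ of the infimum $H_W(t,w_n')$.
\begin{enumerate}
\item For each set $\mathcal E=\{f_t>f_{t'}\}$ with $t,t'\in\mathcal G$, let $Y_{\mathcal E}$ be its relative frequency in the first $n_1$ rows plus $NZ_{\mathcal E}/(n_1\mu)$. Let $\tilde\theta$ minimize $\max_{\mathcal E}|F_t(\mathcal E)-Y_{\mathcal E}|$ over $t\in\mathcal G$.
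\item Let $(\psi,\Sigma)$ be the pair attached to $\tilde\theta$ and compute
\[
Y=\frac1{n_2}\sum_{i>n_1}\psi(x_i)+\frac{\Sigma^{1/2}Z}{n_2\mu},\qquad\hat V_n=\frac{\EE_{\tilde\theta}\psi\psi^T}{n_2}+\frac{\Sigma}{n_2^2\mu^2}.
\]
\item If exactly one $t\in\Theta$ with $\|t-\tilde\theta\|\le a_n$ solves $\EE_t\psi=Y$, let $\hat\theta_n$ be this point. Otherwise let $\hat\theta_n=\tilde\theta$.
\end{enumerate}
Step 1 is a noisy form of the minimum distance estimator of Yatracos (1985); see Bun et al.\ (2019) for private hypothesis selection.

\begin{theorem}\label{thm:upper}
Assume Condition \ref{c:model}. The pair $(\hat\theta_n,\hat V_n)$ is $\mu_n$-GDP on $\mathfrak X^n$ for every $n$. For every $\theta\in\Theta$ and $c>0$, the risk of $\hat\theta_n$ satisfies
\[
\limsup_{n\to\infty}R_n(c)\le H_W(\theta,w).
\]
Moreover, under $\theta_n=\theta+r_nh_n$ with $h_n$ bounded, $\tr(W\hat V_n)\le r_n^2\{H_W(\theta,w)+o_P(1)\}$, and for each $u\ne0$,
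\[
\hat V_n^{-1/2}(\hat\theta_n-\theta_n)\to_dN_p(0,I),\qquad\frac{u^T(\hat\theta_n-\theta_n)}{(u^T\hat V_nu)^{1/2}}\to_dN(0,1).
\]
\end{theorem}

So $H_W(\theta,w)$ is the exact local asymptotic minimax risk under both $\mu_n$-GDP and $\mu_n^2/2$-zCDP, and confidence regions need no extra budget. At $w=0$ it equals the classical bound $\tr\{WI(\theta)^{-1}\}$. By \eqref{coverfacts}, $H_W(\theta,w)\ge(1+3w)H_W(\theta,0)$. Privacy is therefore asymptotically free if and only if $n\mu_n^2\to\infty$.

\subsection{Examples}

\begin{proposition}\label{prop:explicit}
Write $s=s_\theta$ and $\lambda=n\mu^2$.
\begin{enumerate}
\item[(a)] If $p=1$, there are $c_1<c_2$ with $\EE(s-c_2)_+=\EE(c_1-s)_+=(c_2-c_1)/\lambda$. Let $\chi=\min\{c_2,\max(c_1,s)\}$.
\item[(b)] If $s$ is spherically symmetric, there is $c>0$ with $\EE(\|s\|-c)_+=4pc/\lambda$. Let $\chi=\psi_c(s)$.
\end{enumerate}
In both cases a multiple of $\chi$ attains the infimum \eqref{value}, which equals $p^2/(n\,\EE\chi^Ts)$.
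\end{proposition}

These are optimal bounded-influence scores in the sense of robust statistics (Hampel et al., 1986). For $p=1$, the objective in \eqref{value} is the variance plus the squared maximal linearized bias over a total variation ball of radius $1/(n\mu)$, and part (a) is the known solution of that problem (Rieder, 1994, Chapter 5). Asi, Ullman and Zakynthinou (2023) showed that private and robust error rates essentially agree in low dimensions. Theorems \ref{thm:lower} and \ref{thm:upper} give an exact form of this for one parameter: $\mu$-GDP costs as much as protecting an asymptotically linear estimator against $1/\mu$ replaced records.

\subsubsection*{Example 1: Normal location}
For $N(\theta,1)$, the exact risk is
\[
\frac1{n\{2\Phi(c)-1\}},\qquad\text{where}\quad\frac{\phi(c)}c-\Phi(-c)=\frac2{n\mu^2},
\]
and Huber's score $\psi_c$ is optimal. The customary choice $c=1.345$ is optimal when $n\mu^2\approx65$, where the risk is about $1.22/n$. As $n\mu^2\to0$ the risk is asymptotic to $2\pi/(n\mu)^2$.

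\subsubsection*{Example 2: Linear regression}
Let $y=x^T\beta+u$ with independent $x\sim N_p(0,I)$ and $u\sim N(0,1)$. The score $x(y-x^T\beta)$ is spherically symmetric. Part (b) shows that clipping its Euclidean norm, as the Hampel--Krasker estimator does, is optimal among all $\mu$-GDP procedures.

\subsubsection*{Example 3: A normal mean of growing dimension}
Proposition \ref{prop:info} holds in any dimension. It yields the constant in the rate of Cai, Wang and Zhang (2021), in its GDP form.

\begin{theorem}\label{thm:hd}
For a sample from $N_p(\theta,I)$, let $\mathcal M=\inf_A\sup_{\theta\in[-1,1]^p}\EE_\theta\|A-\theta\|^2$, where $A$ ranges over $\mu$-GDP estimators. For all $n$, $p$ and $\mu$,
\[
\mathcal M\ge\frac{R}{1+\pi^2R/p},\qquad R=\frac pn+\frac{4p^2}{n^2\kappa(\mu)}.
\]
If $p\to\infty$, $\mu\to0$ and $\sqrt p/(n\mu)\to0$, then
\[
\mathcal M=\{1+o(1)\}\Big(\frac pn+\frac{4p^2}{n^2\mu^2}\Big).
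\]
\end{theorem}

\section{Differentially private inference}

Fix $\theta\in\Theta$, a unit vector $u$ and $\alpha\in(0,1)$. We test whether the true parameter $\theta'$ satisfies $u^T\theta'=u^T\theta$, against $u^T\theta'>u^T\theta$. Directions orthogonal to $u$ are nuisance parameters. A test is a mechanism with a binary output. For a bounded real function $\chi$ with $\EE_\theta\chi=0$, put
\[
|\chi|_w^2=(1-w)\EE_\theta\chi^2+w\osc(\chi)^2,\qquad\sigma=\inf\{|\chi|_w:\EE_\theta\chi s_\theta=u\}.
\]

\begin{theorem}\label{thm:test}
Assume Condition \ref{c:model}.
\begin{enumerate}
\item[(a)] Suppose that a sequence of $\mu_n$-GDP tests has $\limsup_n\PP_{\theta+r_nh}(\text{reject})\le\alpha$ for each $h$ with $u^Th=0$. Then for each $h$ with $u^Th>0$,
\[
\limsup_{n\to\infty}\PP_{\theta+r_nh}(\text{reject})\le\Phi\{\Phi^{-1}(\alpha)+u^Th/\sigma\}.
\]
\item[(b)] Given $\sigma'>\sigma$, build $(\hat\theta_n,\hat V_n)$ with $W=uu^T+\tau I$ for a small enough $\tau>0$. The Wald test that rejects when $u^T(\hat\theta_n-\theta)>\Phi^{-1}(1-\alpha)(u^T\hat V_nu)^{1/2}$ satisfies the hypothesis of (a). For each $h$ with $u^Th>0$, its power is at least $\Phi\{\Phi^{-1}(\alpha)+u^Th/\sigma'\}-o(1)$.
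\end{enumerate}
\end{theorem}

\section{Concluding remarks}

Under Gaussian differential privacy, adding normal noise to an optimal bounded-influence statistic is asymptotically efficient among all private procedures, and the privacy budget determines the tuning constant.

Three limitations remain. First, Theorems \ref{thm:noise} and \ref{thm:lower} apply to $(\varepsilon,\delta)$-differential privacy with $\mu=\varepsilon$ and $\delta=o(\varepsilon)$, but we do not claim that they are attained in that class. Second, the exact constants in Theorems \ref{thm:noise} and \ref{thm:hd} need $\mu\to0$, although the convergence may be arbitrarily slow. Third, our privacy guarantees hold in finite samples while our accuracy guarantees are asymptotic. The grids were chosen for generality, and a practical implementation would need a better pilot estimate.

\appendix
\section{Proofs of main results}

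\subsection*{Proof of Theorem \ref{thm:M}}
\begin{proof}
\emph{Privacy.} The vector of averages in step 1 has Euclidean sensitivity at most $2K\sqrt{(p+1)N}/n$, so step 1 is $\mu\sqrt a$-GDP. Given all earlier outputs, iteration $j$ is an instance of \eqref{gauss} with parameter $m_j$. The squared parameters add up to $\mu^2\{a+a+(1-2a)\}=\mu^2$.

\emph{The pilot.} We have
\[
\sum_{t,l}\EE\|Y_{t,l}-\Lambda(t+\rho e_l)\|^2=O(N^2r^2/a)=O(r^{7/4}/a)=o(\rho^4).
\]
So with probability tending to one all these errors are at most $\rho^2$. By Condition \ref{c:smooth},
\begin{equation}\label{Lam}
\Lambda(\theta)-\Lambda(\theta')=-M(\theta-\theta')+O(t\|\theta-\theta'\|)
\end{equation}
for $\theta,\theta'$ within $t$ of $\theta_0$. With Condition \ref{c:sep}, this gives $\|\Lambda(\theta)\|\ge c\min(1,\|\theta-\theta_0\|)$ on $\Theta$ for some $c>0$. At the grid point nearest to $\theta_0$ we have $\Lambda=O(\rho)$. Hence $\theta^{(0)}-\theta_0=O_P(\rho)$, and \eqref{Lam} gives $B=M^{-1}+O_P(\rho)$.

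\emph{The root.} Let $U(\theta)=\theta+BF_n\Psi(\cdot,\theta)$. On the ball of radius $t$ about $\theta_0$ its Lipschitz constant is at most
\[
\|I+BF_n\dot\Psi\|+\|B\|F_n\omega_t .
\]
The first term is $O_P(\rho)$. For a small fixed $t$ the sum is below one with probability tending to one, so that ball contains at most one root. On the closed ball $\mathcal B$ of radius $\sqrt\rho$, the bound is $q=O_P(\sqrt\rho)$. Also $U(\theta_0)-\theta_0=O_P(n^{-1/2})=o_P(\sqrt\rho)$. Thus, with probability tending to one, $U$ is a contraction of $\mathcal B$ into itself. Its fixed point is $T(F_n)$, and $T(F_n)-\theta_0=O_P(n^{-1/2})$. Condition \ref{c:smooth}, with $t$ a large multiple of $n^{-1/2}$, then gives
\begin{equation}\label{bahadur}
T(F_n)=\theta_0+F_n\IF+O_P(1/n).
\end{equation}

\emph{The iterations.} By continuity there is a constant $C$ such that, with probability tending to one, $\|S(B,\cdot)\|\le C^2$ on $\mathcal B$ and $q\le e^{-2}$. Let $d_j=\|\theta^{(j)}-T(F_n)\|$ and
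\[
\zeta=\frac{C\max_{j\le J}\|Z_j\|}{nm_1}=O_P\Big(\frac J{\sqrt a\,n\mu}\Big).
\]
For $j\le J$ we have $d_j\le qd_{j-1}+\zeta$ provided $\theta^{(j-1)}\in\mathcal B$. Since $d_0$, $\zeta$ and $\|T(F_n)-\theta_0\|$ are $o_P(\sqrt\rho)$, induction shows that these iterates stay in $\mathcal B$ and that
\[
d_J\le e^{-2J}d_0+2\zeta\le r^2d_0+2\zeta .
\]
Now $r^2=O(1/(n\mu))$ and $qJ/\sqrt a=o_P(1)$. Therefore $\|U(\theta^{(J)})-T(F_n)\|\le qd_J=o_P(1/(n\mu))$. The result follows with $Z=Z_{J+1}$, because $m_{J+1}/\mu\to1$ and $S(B,\theta^{(J)})\to S(M^{-1},\theta_0)$ in probability.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:noise}}
\begin{proof}
Fix a vector $u$. Put $L(\cD)=\theta_0+F_n\IF$ and $\xi_n(\cD)=n\mu\,u^T\{A_n(\cD)-L(\cD)\}$. By \eqref{bahadur} and $\mu\to0$, we have $\xi_n\to_du^T\xi$. For a fixed $c>0$ let $\zeta(y)=c\sin(y/c)$. Taking moments over the mechanism only, define the uniformly bounded functions
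\[
k_0(\cD)=\EE\zeta(\xi_n(\cD)),\qquad k_1(\cD)=\EE\zeta'(\xi_n(\cD)),\qquad k_2(\cD)=\sd\zeta(\xi_n(\cD)).
\]

Let $\cD'$ arise from $\cD$ by changing row $i$ from $x$ to $x'$, and put $\Delta=u^T\{\IF(x)-\IF(x')\}$, which is bounded. The function $g(y)=\zeta(n\mu\,u^T\{y-L(\cD')\})$ satisfies
\[
g(A_n(\cD'))=\zeta(\xi_n(\cD')),\qquad g(A_n(\cD))=\zeta(\xi_n(\cD)+\mu\Delta).
\]
Apply Lemma \ref{lem:stable}(b) with $\cD''=\cD$, expand $\zeta$, and divide by $\mu$. Uniformly in $\cD$ and $\cD'$,
\[
\Big|\Delta k_1(\cD)+\frac{k_0(\cD)-k_0(\cD')}\mu\Big|\le k_2(\cD)+o(1).
\]
Integrate over the other rows. With $\bar k_j(x)=\EE(k_j\mid X_i=x)$ we obtain
\begin{equation}\label{track}
\Big|\Delta\bar k_1(x)+\frac{\bar k_0(x)-\bar k_0(x')}\mu\Big|\le\bar k_2(x)+o(1).
\end{equation}

By independence of the rows, $\sum_i\Var\EE(k_j\mid X_i)\le\Var k_j$. So we can choose $i=i_n$ for which all three $\bar k_j$ have variance $O(1/n)$. Since $n\mu^2\to\infty$, the fraction in \eqref{track} tends to zero in $L^2(F\otimes F)$. In $L^2(F)$ we have $\bar k_1\to\EE\zeta'(u^T\xi)$ and $\bar k_2-\EE k_2\to0$. Finally,
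\[
\EE k_2\le\sd\zeta(\xi_n)\to\sd\zeta(u^T\xi)\le\sd(u^T\xi),
\]
because $\zeta$ is 1-Lipschitz. Hence $|\Delta|\,|\EE\cos(u^T\xi/c)|\le\sd(u^T\xi)$ for $F\otimes F$-almost all $(x,x')$. Letting $c\to\infty$ through the integers gives $\Delta^2\le u^T\Cov(\xi)u$ almost everywhere. This is a closed condition on $(\IF(x),\IF(x'))$, so it holds on the support. As $u$ was arbitrary, the theorem follows.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:info}}
\begin{proof}
Part (a) follows by conditioning the $i$th term on $X_i$. For (b), let $f=\EE(g\mid\cD)$. Taking $v=\psi/n$ in (a) gives $\Cov(f,F_n\psi)=n^{-1}\EE\psi\psi^T=\Cov(F_n\psi)$. Hence
\[
\Cov(g)=V+\Cov(f)=V+n^{-1}\EE\psi\psi^T+\Cov(f-F_n\psi).
\]
For (c), let $\cD_{i,x}$ be $\cD$ with $x$ in row $i$, and let $\|u\|=1$. Stability applied to $(\cD_{i,x},\cD_{i,x'},\cD)$ gives
\[
[u^T\{f(\cD_{i,x})-f(\cD_{i,x'})\}]^2\le\kappa\{u^T\Cov(g\mid\cD)u+\eta b^2\}.
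\]
Average over $\cD$, use Jensen's inequality, take square roots and sum over $i$. The result is $|u^T\{\psi(x)-\psi(x')\}|\le n\{\kappa\,u^T(V+\eta b^2I)u\}^{1/2}$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:lower}}

We first replace the model by one that is linear in the local parameter. Write $s=s_\theta$, let $s_n$ be $s1\{\|s\|\le r^{-1/2}\}$ minus its $F_\theta$-mean, and put
\[
dP_{n,h}=(1+rh^Ts_n)\,dF_\theta .
\]
Then $s_n\to s$ in $L^2(F_\theta)$. For bounded $h$, the density is $1+O(\sqrt r)$ uniformly.

\begin{lemma}\label{lem:linear}
If $(A_n)$ is $\mu_n$-private, the total variation distance between the laws of $A_n$ under $F_{\theta+rh}^n$ and under $P_{n,h}^n$ tends to zero, uniformly for bounded $h$.
\end{lemma}
\begin{proof}
With $y=rh^Ts_n$ we have $\sqrt{1+y}=1+y/2+O(y^2)$ and $\|y^2\|_{L^2(F_\theta)}=O(r^{3/2})$. By Condition \ref{c:model}, the Hellinger distance between $F_{\theta+rh}$ and $P_{n,h}$ is $o(r)$, and so is their total variation distance.

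If $w=0$, the product measures are at distance $o(r\sqrt n)=o(1)$. If $w>0$, then $\mu\to0$, and by Lemma \ref{lem:stable}(b) the output laws at neighbors are at total variation distance $O(\mu)$. Change the law of one row at a time, using a maximal coupling for that row. Each change moves the output law by $o(r)O(\mu)$. The total is $o(nr\mu)=o(w_n^{-1/2})=o(1)$.
\end{proof}

Let $g$ be a bounded function of the output and let $m(h)$ be its mean under $P_{n,h}^n$, which is a polynomial in $h$. Let $(\psi_h,V_h)$ be given by Proposition \ref{prop:info} with $P=P_{n,h}$, and put $\chi_h=r(\psi_h-\EE_\theta\psi_h)$. Differentiating the product measure one factor at a time gives the Jacobian
\begin{equation}\label{deriv}
\dot m(h)=\EE_\theta\chi_hs_n^T .
\end{equation}
Since $1/(nr^2)=1-w_n$ and $dP_{n,h}/dF_\theta\to1$ uniformly,
\begin{equation}\label{varcomp}
(1-w_n)\EE_\theta\chi_h\chi_h^T\preceq\{1+o(1)\}\,n^{-1}\EE_{P_{n,h}}\psi_h\psi_h^T .
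\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
After the reparametrization $\theta\mapsto W^{1/2}\theta$ we may assume $W=I$. Let $R$ be the left side of the claimed inequality and assume $R<\infty$. Fix a $C^1$ probability density $\pi_1$ supported in the unit ball with $j=\int\|\nabla\pi_1\|^2/\pi_1<\infty$. Take $c>\max(1,\sqrt{Rj})$ and let $\pi_c(h)=c^{-p}\pi_1(h/c)$.

Let $g$ be the projection of $(A_n-\theta)/r$ onto the ball of radius $c$, and put
\[
\bar R_n=\int\EE_{P_{n,h}}\|g-h\|^2\,\pi_c(h)\,dh .
\]
For $\|h\|\le c$ we have $\|g-h\|^2\le\min\{4c^2,r^{-2}\|A_n-\theta-rh\|^2\}$. By Lemma \ref{lem:linear}, $\bar R_n\le R_n(4c^2)+o(1)$. We pass to a subsequence along which $\bar R_n\le R+o(1)$.

Suppose first that $w>0$. Proposition \ref{prop:info}(c) and $n^2r^2\mu^2=1/w_n$ show that $\chi_h$ is covered by
\[
\Sigma_h=\frac{\kappa_n}{w_n\mu^2}(V_h+\eta_nc^2I).
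\]
By Proposition \ref{prop:info}(b), \eqref{varcomp} and Lemma \ref{lem:stable}(b), uniformly in $\|h\|\le c$,
\[
(1-w_n)\EE_\theta\|\chi_h\|^2+w_n\tr\Sigma_h\le\tr\Cov_{P_{n,h}}(g)+o(1)\le\EE_{P_{n,h}}\|g-h\|^2+o(1).
\]
Let $\chi=\int\chi_h\pi_c(h)\,dh$ and $\Sigma=\int\Sigma_h\pi_c(h)\,dh$. By Jensen's inequality, $\Sigma$ covers $\chi$ and the last display holds for $(\chi,\Sigma)$ with $\bar R_n$ on the right. Then $\tr\Sigma$ is bounded, and so is $\EE_\theta\|\chi\|^2$ by \eqref{coverfacts}. We may therefore replace $w_n$ by $w$:
\begin{equation}\label{avg}
(1-w)\EE_\theta\|\chi\|^2+w\tr\Sigma\le R+o(1).
\end{equation}
If $w=0$, the same argument without the terms in $\Sigma_h$ gives $\EE_\theta\|\chi\|^2\le R+o(1)$. Then \eqref{avg} holds for any matrix $\Sigma$ covering the bounded function $\chi$.

It remains to standardize $\chi$. We integrate by parts, as in the van Trees inequality (Gill and Levit, 1995). Since $\chi$ is bounded in $L^2(F_\theta)$ and $s_n\to s$, \eqref{deriv} gives
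\[
B:=\EE_\theta\chi s^T=\int\dot m\,\pi_c\,dh+o(1)=I-\int\{m(h)-h\}\nabla\pi_c(h)^T\,dh+o(1).
\]
By Cauchy--Schwarz, $\|B-I\|\le\sqrt{Rj}/c+o(1)$. So $B$ is eventually invertible, and $(B^{-1}\chi,B^{-1}\Sigma B^{-T})\in\mathcal A_\theta$. With \eqref{avg} this yields
\[
H_I(\theta,w)\le R\,(1-\sqrt{Rj}/c)^{-2}.
\]
Let $c\to\infty$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:upper}}
\begin{proof}
\emph{Privacy.} Step 1 releases at most $N^2$ frequencies, with joint sensitivity at most $N/n_1$, so it is $\mu$-GDP. Given $\tilde\theta$, step 2 is $\mu$-GDP by \eqref{gauss}. If the changed row is among the first $n_1$, steps 2 and 3 are post-processing. Otherwise the law of step 1 is unchanged. In both cases the whole procedure is $\mu$-GDP.

For the other claims it suffices to work under an arbitrary sequence $\theta_n=\theta+rh_n$ with $h_n$ bounded.

\emph{The pilot.} We have $\sum_{\mathcal E}\EE|Y_{\mathcal E}-F_{\theta_n}(\mathcal E)|^2\le N^4r^2/a^2=o(\rho^2)$. Condition \ref{c:model} gives
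\[
d_{TV}(F_t,F_\theta)=\tfrac12\EE_\theta|(t-\theta)^Ts_\theta|+o(\|t-\theta\|),
\]
and hence also $d_{TV}(F_t,F_\theta)\ge c_0\min(1,\|t-\theta\|)$ on $\Theta$ for some $c_0>0$. Let $t^*$ be the grid point nearest to $\theta$. The distance $d_{TV}(F_{\tilde\theta},F_{t^*})$ is attained at one of the sets $\mathcal E$, so by the definition of $\tilde\theta$,
\[
d_{TV}(F_{\tilde\theta},F_{t^*})\le2\max_{\mathcal E}|F_{t^*}(\mathcal E)-Y_{\mathcal E}|=O_P(\rho).
\]
Thus $\tilde\theta-\theta=O_P(\rho)$.

\emph{The selected pair.} Take any $(\psi_0,\Sigma_0)\in\mathcal A_\theta$. As $t\to\theta$, the first two moments of $\psi_0$ under $F_t$ converge, and $B_t=\EE_t\psi_0s_t^T\to I$. The pair $(B_t^{-1}(\psi_0-\EE_t\psi_0),B_t^{-1}\Sigma_0B_t^{-T})$ lies in $\mathcal A_t$. It follows that $H_W$ is jointly upper semicontinuous. Since $w_n'\to w$, the selected pair satisfies
\begin{equation}\label{sel}
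\tr\big[W\{(1-w_n')\EE_{\tilde\theta}\psi\psi^T+w_n'\Sigma\}\big]\le H_W(\theta,w)+o_P(1).
\end{equation}
By \eqref{coverfacts} and $W\succ0$,
\begin{equation}\label{selb}
\EE_{\tilde\theta}\|\psi\|^2=O_P(1),\qquad\sup\|\psi\|=O_P(a^{-1/2}).
\end{equation}
Also by \eqref{coverfacts}, replacing $w_n'$ by $w_n\le w_n'$ does not increase the left side of \eqref{sel}. As $n_2/n\to1$, this proves the bound on $\tr(W\hat V_n)$. In the other direction, $\hat V_n/r^2\succeq\EE_{\tilde\theta}\psi\psi^T\succeq I(\tilde\theta)^{-1}$ by Cauchy--Schwarz. So $\hat V_n/r^2$ and its inverse are $O_P(1)$.

\emph{The noisy moment.} Write $G(t)=\EE_t\psi$ and $\xi_t=\sqrt{f_t}$. By \eqref{selb},
\[
\|\psi(\xi_{\theta_n}-\xi_{\tilde\theta})\|_{L^2(\nu)}=O_P(\rho/\sqrt a)=o_P(1),\qquad G(\theta_n)=O_P(\rho/\sqrt a).
\]
Hence $\Cov_{\theta_n}(\psi)=\EE_{\tilde\theta}\psi\psi^T+o_P(1)$. Given $\tilde\theta$, the vector $\{Y-G(\theta_n)\}/r$ therefore has mean zero and covariance $\hat V_n/r^2+o_P(1)$. It is a Gaussian vector plus a sum of independent centered terms, each bounded by
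\[
2\sup\|\psi\|/(n_2r)=O_P(r/\sqrt a)=o_P(1).
\]
Lindeberg's theorem, applied conditionally on $\tilde\theta$, gives both limit laws with $Y-G(\theta_n)$ in place of $\hat\theta_n-\theta_n$.

\emph{Inversion.} The map $G$ is $C^1$, with $\dot G(t)=2\int\psi\,\xi_t\dot\xi_t^T\,d\nu$ and $\dot G(\tilde\theta)=I$. Let $\mathcal B$ be the closed ball of radius $a$ about $\tilde\theta$, which lies in $\Theta$ with probability tending to one. For $t\in\mathcal B$, with norms of $\xi$ and $\dot\xi$ taken in $L^2(\nu)$,
\[
\|\dot G(t)-I\|\le2\sup\|\psi\|\,\|\xi_t-\xi_{\tilde\theta}\|\,\|\dot\xi_t\|+2(\EE_{\tilde\theta}\|\psi\|^2)^{1/2}\|\dot\xi_t-\dot\xi_{\tilde\theta}\|.
\]
By \eqref{selb} and continuity of $\dot\xi$, this is $O_P(\sqrt a)+o_P(1)$ uniformly on $\mathcal B$. So $t\mapsto t-G(t)+Y$ has Lipschitz constant $o_P(1)$ on $\mathcal B$. It moves $\theta_n$ by $O_P(r)$, and $\|\theta_n-\tilde\theta\|=o_P(a)$. With probability tending to one it is therefore a contraction of $\mathcal B$ into itself. Its unique fixed point is $\hat\theta_n$, and
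\[
\hat\theta_n-\theta_n=Y-G(\theta_n)+o_P(r).
\]
This proves the limit laws. The loss $\min\{c,\|\cdot\|_W^2\}$ is bounded and Lipschitz, so the risk at $\theta_n$ is at most
\[
\EE\min\{c,\tr(W\hat V_n)/r^2\}+o(1)\le H_W(\theta,w)+o(1).\qedhere
\]
\end{proof}

\subsection*{Proof of Proposition \ref{prop:explicit}}
\begin{proof}
Let $(\psi,\Sigma)\in\mathcal A_\theta$. In each case we find a matrix $\Sigma_\chi$ covering $\chi$ such that
\begin{equation}\label{dual}
\EE\psi^T(s-\chi)\le\lambda^{-1}\sqrt{\tr\Sigma\,\tr\Sigma_\chi},\qquad\EE\chi^T(s-\chi)=\lambda^{-1}\tr\Sigma_\chi .
\end{equation}

(a) For $e\in(0,\EE s_+]$, define $c_1\le0\le c_2$ by $\EE(s-c_2)_+=\EE(c_1-s)_+=e$. The difference $c_2-c_1$ is continuous and strictly decreasing in $e$, and vanishes at $e=\EE s_+$. So $c_2-c_1=\lambda e$ for some $e$. Then $\EE\chi=0$, $\EE\psi(s-\chi)\le e\osc(\psi)$ and $\EE\chi(s-\chi)=e(c_2-c_1)$. This is \eqref{dual} with $\Sigma_\chi=(c_2-c_1)^2$.

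(b) The constant $c$ exists by continuity, and $\EE\chi=0$ by symmetry. Take $\Sigma_\chi=4c^2I$. The equality in \eqref{dual} is then the definition of $c$. Let $X,X'$ both have law $F_\theta$ and satisfy $s(X')=-s(X)$. On $\{s(X)\ne0\}$, the direction $U=s(X)/\|s(X)\|$ is uniform and independent of $\|s(X)\|$. Hence
\[
\EE\psi^T(s-\chi)=\tfrac12\EE\big[(\|s(X)\|-c)_+\,U^T\{\psi(X)-\psi(X')\}\big]\le\frac{2pc}\lambda\sqrt{\frac{\tr\Sigma}p},
\]
which is the inequality in \eqref{dual}.

In both cases put $D=\EE\chi^Ts=\EE\|\chi\|^2+\lambda^{-1}\tr\Sigma_\chi$. By \eqref{dual} and Cauchy--Schwarz,
\[
p=\EE\psi^T\chi+\EE\psi^T(s-\chi)\le\sqrt D\,(\EE\|\psi\|^2+\lambda^{-1}\tr\Sigma)^{1/2}.
\]
So \eqref{value} is at least $p^2/(nD)$. The pair $(p\chi/D,\,p^2\Sigma_\chi/D^2)$ lies in $\mathcal A_\theta$ and attains this value.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:hd}}
\begin{proof}
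\emph{Lower bound.} We may project $A$ onto the cube. Let $m(\theta)=\EE_\theta A$ and $d=\tr\dot m(\theta)$. Apply Proposition \ref{prop:info} with $P=N_p(\theta,I)$ and $g=A$. Part (a) gives $d=\EE Z^T\psi(\theta+Z)$, so $d^2\le p\,\EE\|\psi\|^2$. By symmetry, part (c) and Lemma \ref{lem:stable}(a),
\[
|d|=\tfrac12\big|\EE Z^T\{\psi(\theta+Z)-\psi(\theta-Z)\}\big|\le\tfrac n2\sqrt{\kappa(\mu)\tr V}.
\]
Part (b) now gives $\tr\Cov_\theta(A)\ge R(d/p)^2$.

Use the prior $\prod_l\cos^2(\pi\theta_l/2)$ on the cube, whose Fisher information has trace $\pi^2p$. Let $b^2$ be the prior mean of $\|m(\theta)-\theta\|^2$. Integration by parts and Cauchy--Schwarz show that the prior mean of $d$ is at least $p-\pi b\sqrt p$. The Bayes risk is therefore at least
\[
\min_{b\ge0}\big\{b^2+R(1-\pi b/\sqrt p)_+^2\big\}=\frac R{1+\pi^2R/p}.
\]
In the stated limit, $R/p\to0$ and $\kappa(\mu)/\mu^2\to1$.

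\emph{Upper bound.} We clip in two stages, as in Biswas et al.\ (2020), and then remove the clipping bias. Put $\epsilon^2=1/n+p/(n\mu)^2\to0$. Fix $\tau\in(0,1/2)$ and let $n_1=\lceil\tau n\rceil$, $n_2=n-n_1$ and $c=(1+2\tau)\sqrt p$. Compute
\[
t=\frac1{n_1}\sum_{i\le n_1}\psi_{3\sqrt p}(X_i)+\frac{6\sqrt p}{n_1\mu}Z_1,\qquad Y=\frac1{n_2}\sum_{i>n_1}\psi_c(X_i-t)+\frac{2c}{n_2\mu}Z_2 .
\]
As in Theorem \ref{thm:upper}, $(t,Y)$ is $\mu$-GDP. Uniformly on the cube,
\[
\|\EE t-\theta\|\le\EE(\|Z\|-2\sqrt p)_+=O(1),\qquad\EE\|t-\EE t\|^4=O(p^2\epsilon^4).
\]
So $v=\theta-t$ lies in the ball $\mathcal B$ of radius $\tau\sqrt p$ about zero, except with probability $O(\epsilon^4)$.

The map $G(y)=\EE\psi_c(y+Z)$ is the gradient of a convex function $\Gamma$. The map $\psi_c$ is monotone and is the identity on the ball of radius $c$. Hence for $y,y'\in\mathcal B$,
\[
\{G(y)-G(y')\}^T(y-y')\ge\beta\|y-y'\|^2,\qquad\beta=\PP\{\|Z\|\le(1+\tau)\sqrt p\}\to1 .
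\]
Let $\hat v$ minimize $\Gamma(y)-Y^Ty$ over $\mathcal B$, and release the projection of $t+\hat v$ onto the cube. If $v\in\mathcal B$, the optimality condition $\{G(\hat v)-Y\}^T(v-\hat v)\ge0$ gives $\|\hat v-v\|\le\|Y-G(v)\|/\beta$. Since $\EE(Y\mid t)=G(v)$, the risk is at most
\[
\frac1{\beta^2}\Big(\frac{c^2}{n_2}+\frac{4c^2p}{n_2^2\mu^2}\Big)+O(p\epsilon^4)\le\Big\{\frac{(1+2\tau)^2}{(1-\tau)^2}+o(1)\Big\}\Big(\frac pn+\frac{4p^2}{n^2\mu^2}\Big).
\]
Finally let $\tau\to0$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:test}}
\begin{proof}
(a) We have $|\chi|_w^2\ge\EE_\theta\chi^2$, so $v\mapsto\inf\{|\chi|_w:\EE_\theta\chi s=v\}$ is a norm on $\RR^p$. Its value at $u$ is $\sigma$. By duality there is $h^\circ$ with
\begin{equation}\label{lfd}
u^Th^\circ=\sigma,\qquad\EE_\theta(\chi\,s^Th^\circ)\le|\chi|_w\quad\text{for all bounded centered }\chi .
\end{equation}
Put $t=u^Th/\sigma$ and $h_y=h-(t-y)h^\circ$ for $0\le y\le t$. Then $h_t=h$ and $u^Th_0=0$.

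If $w=0$, \eqref{lfd} gives $h^{\circ T}I(\theta)h^\circ\le1$. The claim then follows from local asymptotic normality and the Neyman--Pearson lemma for $h_0$ against $h$ (van der Vaart, 1998, Chapter 15).

Let $w>0$, so that $\mu\to0$. Let $\beta_n(y)$ be the rejection probability under $P_{n,h_y}^n$, and put $\mathcal U=\phi\circ\Phi^{-1}$. We claim that, uniformly in $y$,
\begin{equation}\label{ode}
\beta_n'(y)\le\mathcal U(\beta_n(y))+o(1).
\end{equation}
Given \eqref{ode}, clip $\beta_n$ to an interval $[\alpha,\alpha']$ with $\alpha'<1$ and apply $\Phi^{-1}$. The resulting function is Lipschitz, with derivative at most $1+o(1)$. By Lemma \ref{lem:linear}, $\beta_n(0)\le\alpha+o(1)$. Integrating and letting $\alpha'\to1$ gives $\limsup\beta_n(t)\le\Phi\{\Phi^{-1}(\alpha)+t\}$. A second use of Lemma \ref{lem:linear} then proves (a).

Our proof of \eqref{ode} is a discrete analogue of the reverse Bobkov inequality of Barthe and Maurey (2000). Let $f(\cD)$ be the rejection probability given the data. If $f$ takes the value 0 or 1, then GDP forces it to be constant, and $\beta_n'=0$. Otherwise $U=\Phi^{-1}(f)$ is finite and changes by at most $\mu$ between neighbors. Since $\phi$ is 1-Lipschitz,
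\[
|f(\cD_{i,x})-f(\cD_{i,x'})|\le\mu\{\phi(U(\cD))+\mu\}.
\]
Take expectations under $P_{n,h_y}^n$. Let $b=\EE\phi(U)$, and let $\psi$ be the function that Proposition \ref{prop:info} attaches to the rejection indicator. Then
\begin{equation}\label{oscpsi}
\osc(\psi)\le n\mu(b+\mu).
\end{equation}

Let $Q=1\{Z\le U(\cD)\}$ and $Y=F_n\psi-bZ$. We have $\EE Q=\beta_n(y)$ and $\EE(-ZQ)=b$. By Proposition \ref{prop:info}(a), $\EE(QF_n\psi)=\EE\psi^2/n$. Therefore
\[
\EE(QY)=\EE\psi^2/n+b^2=\Var Y=:v^2 .
\]
By \eqref{oscpsi}, the summands of $F_n\psi$ are $O(\mu)$. The $L^1$ Berry--Esseen theorem (Chen, Goldstein and Shao, 2011, Chapter 4) bounds the Wasserstein-1 distance between a sum of independent centered variables $\zeta_i$ and the centered normal law of equal variance by a universal constant times $\sum\EE|\zeta_i|^3/\sum\EE\zeta_i^2$. So $Y$ can be coupled with $Y'\sim N(0,v^2)$ in such a way that $\EE|Y-Y'|=O(\mu)$. Among events of probability $\beta$, an upper tail of $Y'$ maximizes the integral of $Y'$, and the maximum is $v\,\mathcal U(\beta)$. Thus $v^2\le v\,\mathcal U(\beta_n(y))+O(\mu)$, which gives
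\[
v\le\mathcal U(\beta_n(y))+O(\sqrt\mu).
\]
Put $\chi=r(\psi-\EE_\theta\psi)$. By \eqref{oscpsi}, $w_n\osc(\chi)^2\le(b+\mu)^2$, so $\chi$ is uniformly bounded. Together with \eqref{varcomp}, this shows $|\chi|_w\le v+o(1)$. By \eqref{deriv} and \eqref{lfd},
\[
\beta_n'(y)=\EE_\theta(\chi\,s_n^Th^\circ)\le|\chi|_w+o(1),
\]
and \eqref{ode} follows.

(b) Let $\chi$ be bounded and centered with $\EE_\theta\chi s=u$. Take $(\psi_0,\Sigma_0)\in\mathcal A_\theta$, $\Pi=I-uu^T$ and $e>0$. The pair
\[
\psi=u\chi+\Pi\psi_0,\qquad\Sigma=(1+e)\osc(\chi)^2uu^T+(1+1/e)\Pi\Sigma_0\Pi
\]
lies in $\mathcal A_\theta$. Hence $\limsup_{\tau\to0}H_{uu^T+\tau I}(\theta,w)\le(1+e)|\chi|_w^2$. Since $e$ and $\chi$ were arbitrary, $H_W(\theta,w)\le\sigma'^2$ for small $\tau$. Theorem \ref{thm:upper} now gives $u^T\hat V_nu\le r^2\{\sigma'^2+o_P(1)\}$, and its scalar limit law gives the level and the power.
\end{proof}

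\section{Auxiliary results}

\subsection*{Proof of Lemma \ref{lem:stable}}
\begin{proof}
Let $Q,Q',Q''$ be the three output laws. Write $m=Q''g$ and $v=Q''(g-m)^2\le b^2$.

(a) The three laws are equivalent. With $L=dQ/dQ'$ and $L''=dQ''/dQ'$, Cauchy--Schwarz gives
\[
(Qg-Q'g)^2=[Q'\{(L-1)(g-m)\}]^2\le v\,Q'\{(L-1)^2/L''\}
\]
and
\[
Q'\{(L-1)^2/L''\}\le Q'(L-1)^2+\{Q'(L-1)^4\;Q'(1/L''-1)_+^2\}^{1/2}.
\]
The functions $(l-1)^2$, $(l-1)^4$ and $(1/l-1)_+^2$ are convex on $(0,\infty)$. By data processing, each of the three expectations is at most its value for the pair $N(\mu,1)$, $N(0,1)$. For that pair the likelihood ratio has $k$th moment $z^{k(k-1)/2}$. The expectations are therefore at most
\[
z-1,\qquad(z-1)^2(z^4+2z^3+3z^2-3),\qquad z^3-2z+1,
\]
respectively. This proves (a).

(b) Under $\mu^2/2$-zCDP, the $\chi^2$-divergence between neighbors is at most $\kappa=e^{\mu^2}-1$, so $d_{TV}(Q',Q'')\le\sqrt\kappa/2$. Hence
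\[
(Qg-Q'g)^2\le\kappa\,Q'(g-m)^2\le\kappa(v+2\sqrt\kappa\,b^2).
\]
Under $(\mu,\delta)$-differential privacy, the densities of $Q$ and $Q'$ satisfy
\[
|q-q'|\le(e^\mu-1)q'+(q-e^\mu q')_++(q'-e^\mu q)_+,
\]
and each of the last two terms integrates to at most $\delta$. Also $d_{TV}(Q',Q'')\le e^\mu-1+\delta$. Hence
\[
|Qg-Q'g|\le(e^\mu-1)\{\sqrt v+2b(e^\mu-1+\delta)\}+4b\delta=(e^\mu-1)\{\sqrt v+o(1)\,b\}
\]
when $\mu\to0$ and $\delta=o(\mu)$. Squaring completes the proof.
\end{proof}

\subsection*{The least covering matrix}
\begin{lemma}\label{lem:cover}
A bounded function $\psi$ has a unique covering matrix $\Sigma^*(\psi)$ of least trace. If $\psi_k\to\psi$ uniformly, then $\Sigma^*(\psi_k)\to\Sigma^*(\psi)$.
\end{lemma}
\begin{proof}
Existence follows by compactness. Let $\Pi$ be the projection onto the span of the differences $v=\psi(x)-\psi(x')$. If $\Sigma$ covers $\psi$, so does $\Pi\Sigma\Pi$, and its trace is smaller unless the two matrices are equal. We may therefore work on this span. There the covering matrices are the positive definite $\Sigma$ with $v^T\Sigma^{-1}v\le1$ for all differences $v$. This constraint is convex in $\Sigma^{-1}$, and $\tr\Sigma$ is strictly convex in $\Sigma^{-1}$, so the minimizer is unique.

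For $e>0$, the matrix $(1+e)\Sigma^*(\psi)+4(1+1/e)\sup\|\psi_k-\psi\|^2I$ covers $\psi_k$. Thus $\limsup\tr\Sigma^*(\psi_k)\le\tr\Sigma^*(\psi)$. Every limit point of $\Sigma^*(\psi_k)$ covers $\psi$, and by uniqueness it equals $\Sigma^*(\psi)$.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Asi, H., Duchi, J. C. and Talwar, K. (2025). On privately estimating a single parameter. arXiv:2503.17252.
\item Asi, H., Ullman, J. and Zakynthinou, L. (2023). From robustness to privacy and back. \emph{ICML}.
\item Avella-Medina, M. (2021). Privacy-preserving parametric inference: a case for robust statistics. \emph{J. Amer. Statist. Assoc.} 116. arXiv:1911.10167.
\item Avella-Medina, M., Bradshaw, C. and Loh, P.-L. (2023). Differentially private inference via noisy optimization. \emph{Ann. Statist.} 51.
\item Awan, J. and Slavkovi\'c, A. (2018). Differentially private uniformly most powerful tests for binomial data. \emph{NeurIPS}.
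\item Awan, J. and Vadhan, S. (2023). Canonical noise distributions and private hypothesis tests. \emph{Ann. Statist.} 51.
\item Barthe, F. and Maurey, B. (2000). Some remarks on isoperimetry of Gaussian type. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 36.
\item Biswas, S., Dong, Y., Kamath, G. and Ullman, J. (2020). CoinPress: practical private mean and covariance estimation. \emph{NeurIPS}.
\item Bun, M., Kamath, G., Steinke, T. and Wu, Z. S. (2019). Private hypothesis selection. \emph{NeurIPS}.
\item Bun, M. and Steinke, T. (2016). Concentrated differential privacy: simplifications, extensions, and lower bounds. \emph{TCC}.
\item Cai, T. T. and Li, Y. (2026). Minimax and adaptive covariance matrix estimation under differential privacy. Preprint.
\item Cai, T. T., Wang, Y. and Zhang, L. (2021). The cost of privacy: optimal rates of convergence for parameter estimation with differential privacy. \emph{Ann. Statist.} 49.
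\item Canonne, C., Kamath, G., McMillan, A., Smith, A. and Ullman, J. (2019). The structure of optimal private tests for simple hypotheses. \emph{STOC}.
\item Chaudhuri, K. and Hsu, D. (2012). Convergence rates for differentially private statistical estimation. \emph{ICML}.
\item Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). \emph{Normal Approximation by Stein's Method}. Springer.
\item Chen, Y.-W., Cho, Y. H. and Awan, J. (2026). Private confidence regions for M-estimation via exponential mechanism asymptotics. arXiv:2611.38389.
\item Chen, Y.-W., Pasupathy, R. and Awan, J. (2026). Near-optimal private tests for simple and MLR hypotheses. arXiv:2601.21959.
\item Cummings, R., Feldman, V., McMillan, A. and Talwar, K. (2022). Mean estimation with user-level privacy under data heterogeneity. \emph{NeurIPS}. arXiv:2307.15835.
\item Dong, J., Roth, A. and Su, W. J. (2022). Gaussian differential privacy. \emph{J. R. Stat. Soc. B} 84.
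\item Dong, J., Su, W. J. and Zhang, L. (2021). A central limit theorem for differentially private query answering. arXiv:2103.08721.
\item Dwork, C. and Lei, J. (2009). Differential privacy and robust statistics. \emph{STOC}.
\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1.
\item Hampel, F. R., Ronchetti, E. M., Rousseeuw, P. J. and Stahel, W. A. (1986). \emph{Robust Statistics: The Approach Based on Influence Functions}. Wiley.
\item McMillan, A., Smith, A. and Ullman, J. (2022). Instance-optimal differentially private estimation. arXiv:2210.15819.
\item Nikolov, A. and Tang, H. (2023). General Gaussian noise mechanisms and their optimality for unbiased mean estimation. arXiv:2301.13850.
\item Rieder, H. (1994). \emph{Robust Asymptotic Statistics}. Springer.
\item Smith, A. (2011). Privacy-preserving statistical estimation with optimal convergence rates. \emph{STOC}.
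\item Steinberger, L. (2024). Efficiency in local differential privacy. \emph{Ann. Statist.} 52.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13.
\end{list}}

\end{document}
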